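# Every Monotone, Invariant Semantics for Concept Definitions with Finite Witnesses Is Expressible by Nested Fixpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive concept definitions admit several semantics. De Giacomo and Lenzerini proposed to let them coexist as nested least and greatest fixpoints, in the description logic $\mu\mathcal{ALCQ}$. We determine how far this proposal reaches. Each definition is positive and carries one of finitely many *styles*. A semantics is any rule that selects a solution of every system of monotone Boolean equations with styles, of any cardinality. We assume that the rule is monotone and invariant under homomorphisms of systems, but nothing about how it is specified. We prove that it is expressible in $\mu\mathcal{ALCQ}$, over all interpretations, if and only if it has *finite witnesses*: each of its verdicts needs only finitely many of the alternatives offered by any one equation. In particular, reasoning under every such semantics is decidable. The theorem also characterizes the $\omega$-regular languages, as the winning conditions for which, on arbitrary arenas with silent moves, one player can always win using finitely many of the moves at any given vertex.

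## 1. Introduction

A recursive definition of a class is an equation, and an equation may have many solutions. Work on description logics has produced three responses: admit every solution, take the least, or take the greatest (Baader, 1990; Nebel, 1991). De Giacomo and Lenzerini (1997) argued that a knowledge base needs all three. They introduced the logic $\mu\mathcal{ALCQ}$, in which assertions admit every solution and explicit constructs select the extremal ones, and offered it as a uniform framework for concept definitions.

Their argument shows that the framework accommodates the semantics then in use. It leaves open which other semantics there are, and whether the framework accommodates those too. The question becomes substantial when definitions of different styles refer to one another. Nesting settles the resulting conflicts by giving one definition precedence. One could instead require that every style recur along a chain of references, or that one style occur more often than another. One could also consult the branching structure of the references, and not just single chains. There are uncountably many such policies, so most are beyond any fixed language.

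In this paper we identify the ones that $\mu\mathcal{ALCQ}$ expresses. We view a semantics as an arbitrary rule for solving systems of monotone equations, finite or infinite, with finitely many styles. We consider three requirements.

- *Monotonicity.* Making definitions easier to satisfy does not remove instances.
- *Invariance.* Renaming or duplicating unknowns changes nothing, and neither does adding unknowns that are not referred to.
- *Finite witnesses.* A membership survives when any one disjunction, at one individual, is cut down to finitely many suitably chosen alternatives. The same holds for a non-membership and a conjunction.

The first two abstract properties that De Giacomo and Lenzerini establish for their constructs. The third extends a familiar fact, that an existential restriction needs only one filler to be satisfied. It places no bound on the number of alternatives, and it concerns one equation at a time.

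Our main result, Theorem 12, is that **a monotone and invariant semantics is expressible in $\mu\mathcal{ALCQ}$ if and only if it has finite witnesses.** One fixpoint formula then describes the semantics for all terminologies and all interpretations. The requirements mention no fixpoint construction, automaton or bound on memory. Nor is the semantics assumed to be computable, or definable in some larger logic. The finite structure comes from a topological compactness argument. To turn that structure into a formula we adapt a construction of Colcombet, Doumane, and Kuperberg (2025), and then extend the result from finite to arbitrary systems.

Section 2 collects the known results that we use. Section 3 defines semantics, states the requirements, and proves that finite witnesses are necessary. Section 4 shows that the requirements leave only finitely many types of parametric definitions, and uses this to analyze finite systems. Section 5 proves the main theorem and draws its consequences. Section 6 discusses earlier work and open problems.

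## 2. Preliminaries

### 2.1 Description Logics

The concepts of $\mu\mathcal{ALCQ}$ are given by

$$C ::= A \mid X \mid \top \mid \bot \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \exists R.C \mid \forall R.C \mid (\geq n\,R.C) \mid (\leq n\,R.C) \mid \mu X.C \mid \nu X.C .$$

A bound variable must occur positively, where $(\leq n\,R.\,\cdot\,)$ counts as one negation. In an interpretation $\mathcal I$, concepts denote subsets of the domain $\Delta^{\mathcal I}$, and $\mu$ and $\nu$ denote least and greatest fixpoints. Omitting the fixpoints gives $\mathcal{ALCQ}$, omitting the number restrictions gives $\mu\mathcal{ALC}$, and omitting both gives $\mathcal{ALC}$. A TBox is a finite set of inclusions between closed concepts. Logical implication from $\mu\mathcal{ALCQ}$ TBoxes is decidable (De Giacomo & Lenzerini, 1997, Theorem 9).

### 2.2 Fixpoints and Games

Our games are played by Verifier and Refuter on graphs of any cardinality. A player who cannot move loses. In a *parity game* the positions carry priorities from a finite set of natural numbers. Verifier wins an infinite play if the highest priority occurring infinitely often is even.

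A *signature* $s$ is a tuple of ordinals indexed by the odd priorities. We write $s|r$ for its restriction to the indices $\geq r$. Restrictions are compared lexicographically, highest index first.

**Theorem 1 (known results)**

(a) *Simultaneous fixpoints can be effectively rewritten as nested ones* (Bekić, 1984).

(b) *Parity games are determined by positional strategies. Verifier has a positional strategy, and an assignment $s$ of signatures to her winning positions, with the following property. Every move allowed by the strategy from a winning position $\pi$ of priority $r$ leads to a winning position $\pi'$ with $s(\pi')|r\leq s(\pi)|r$, and the inequality is strict if $r$ is odd* (Streett & Emerson, 1989; Emerson & Jutla, 1991; Walukiewicz, 2002).

(c) *A fixpoint formula with monotone modalities holds at a point iff Verifier wins its evaluation game, which is a parity game* (Cîrstea, Kupke, & Pattinson, 2011).

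(d) *The $\omega$-regular languages are the finite unions of sets $UV^\omega$ with $U,V$ regular. They are closed under complement and recognized by deterministic parity automata. They include all languages defined by fixpoint formulae on $\omega$-words* (see Grädel, Thomas, & Wilke, 2002).

(e) *Every satisfiable $\mu\mathcal{ALC}$ concept has a finite model* (Kozen, 1988).

## 3. Semantics as Rules for Solving Equations

Fix a finite nonempty set $\Sigma$ of *styles*. A *terminology* $T$ is a finite set of statements

$$A =_c C_A ,$$

one for each *defined concept* $A$. Here $c\in\Sigma$, and $C_A$ is an $\mathcal{ALCQ}$ concept in which defined concepts occur only positively. Mutual recursion is allowed. The other atomic concepts are *primitive*. A style has no meaning of its own: it is a label that a semantics may consult.

A *system* $G$ consists of a set $X$ of *unknowns* and, for each $x\in X$, a style and a monotone function $f_x:2^X\to\{0,1\}$. We call $f_x$ the *equation* of $x$, and write it as a possibly infinite positive Boolean expression. A set $B$ is *sufficient* for $x$ if $f_x(B)=1$. It is a *solution* if $B=\{x\mid f_x(B)=1\}$.

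A terminology $T$ and an interpretation $\mathcal I$ of the roles and primitive concepts determine a system $G(T,\mathcal I)$. Its unknowns are the pairs $(A,d)$ with $A$ defined and $d\in\Delta^{\mathcal I}$, and $(A,d)$ has the style of the definition of $A$. A set $B$ is sufficient for $(A,d)$ if $d$ satisfies $C_A$ when every defined concept $A'$ denotes $\{d'\mid (A',d')\in B\}$.

A *rule* $\mathcal S$ assigns to every system $G$ a set $\mathcal S(G)$ of its unknowns. These are *true* and the others *false*, and this value is the *verdict* on an unknown. A *semantics* is a rule that always returns a solution. Our main theorem holds for rules in general.

A rule is *expressible in $\mu\mathcal{ALCQ}$* if, for every $T$ and every defined concept $A$, some closed $\mu\mathcal{ALCQ}$ concept over the roles and primitive concepts denotes

$$\{d\mid (A,d)\in\mathcal S(G(T,\mathcal I))\}$$

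in every interpretation $\mathcal I$.

Arbitrary systems already occur inside two $\mathcal{ALC}$ terminologies, each with one definition per style:

$$T_\exists:\quad A_c=_c\exists R.\forall R'.\bigsqcup_{e\in\Sigma}(P_e\sqcap A_e),\qquad\qquad T_\forall:\quad A_c=_c\forall R.\exists R'.\bigsqcup_{e\in\Sigma}(P_e\sqcap A_e).$$

Given $G$, take as domain the disjoint union of $X$ and $2^X$. Let $P_e$ denote the unknowns of style $e$, and let $R'$ link each set to its elements. For $T_\exists$, let $R$ link each unknown to its sufficient sets. For $T_\forall$, let $R$ link it to the complements of its insufficient sets, which we call its *clauses*. Identifying an unknown $x$ of style $c$ with $(A_c,x)$ reproduces the equations of $G$ in both cases.

### 3.1 Three Requirements

Let $G$ and $H$ be systems with equations $f_x$ and $g_y$. A *homomorphism* $h:G\to H$ is a style-preserving map of unknowns such that

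$$f_x(h^{-1}(B))=g_{h(x)}(B)\qquad\text{for all }x\text{ and }B .$$

Thus renaming by $h$ turns the equation of $x$ into that of $h(x)$. Examples are maps that merge copies of an unknown, inclusions of subsystems that mention no outside unknown, and the two identifications just described.

The requirements on a rule $\mathcal S$ are the following.

**Monotonicity.** If $G$ and $H$ have the same unknowns and styles, and $f_x\leq g_x$ for all $x$, then $\mathcal S(G)\subseteq\mathcal S(H)$.

**Invariance.** If $h:G\to H$ is a homomorphism, then $\mathcal S(G)=h^{-1}(\mathcal S(H))$.

**Finite witnesses.** For every system and all unknowns $x,y$:

- If $y$ is true, there are finitely many sufficient sets $B_1,\dots,B_k$ for $x$ such that $y$ remains true when $f_x$ is replaced by $\bigvee_i\bigwedge B_i$.
- If $y$ is false, there are finitely many clauses $B_1,\dots,B_k$ of $x$ such that $y$ remains false when $f_x$ is replaced by $\bigwedge_i\bigvee B_i$.

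The sets $B_i$ may be infinite, and $k$ may depend on the system, on $x$ and on $y$.

The first two requirements can be combined. A *simulation* from $G$ to $H$ is a relation $Z$ between unknowns of equal style such that, whenever $(x,y)\in Z$ and $B$ is sufficient for $x$, the image $Z[B]$ is sufficient for $y$.

**Lemma 2** *A rule is monotone and invariant iff, for every simulation $Z$ and every $(x,y)\in Z$, the truth of $x$ implies that of $y$.*

**Proof** If part. In the situation of monotonicity, the identity is a simulation. The graph of a homomorphism and its converse are both simulations.

Only if part. For each style $c$, add to $G$ an unknown $0_c$ with constant equation $0$, and to $H$ an unknown $1_c$ with constant equation $1$. By invariance the old verdicts do not change. Relate $0_c$ to every unknown of $H$ of style $c$, and every unknown of $G$ of style $c$ to $1_c$. Then $Z$ is still a simulation, and its projections $\pi_1,\pi_2$ are onto.

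Define two systems whose set of unknowns is $Z$:

$$f'_{(x,y)}(D)=f_x(\{x'\mid \pi_1^{-1}(x')\subseteq D\}),\qquad g'_{(x,y)}(D)=g_y(\pi_2[D]).$$

By surjectivity, $\pi_1$ is a homomorphism from the first to $G$, and $\pi_2$ is one from the second to $H$. The simulation condition gives $f'\leq g'$. Invariance, monotonicity, and invariance again carry truth from $x$ to $y$. □

With a single style, the classical list of semantics is already complete.

**Theorem 3** *Let $\mathcal S$ be a monotone and invariant semantics, and $c$ a style. On systems that use only $c$, either $\mathcal S$ always selects the least solution, or it always selects the greatest.*

**Proof** Consider the system $z=_c z$, $t=_c 1$. Let $G$ use only $c$, and let $L$ and $N$ be its least and greatest solutions.

Suppose $z$ is true. Relating $z$ to every member of $N$ gives a simulation into $G$, so $N\subseteq\mathcal S(G)$.

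Suppose $z$ is false. Relate the members of $L$ to $t$ and the other unknowns to $z$. A sufficient set for an unknown outside $L$ is not contained in $L$, so this is a simulation. Hence $\mathcal S(G)\subseteq L$.

Equality follows in both cases because $\mathcal S(G)$ is a solution. □

### 3.2 Different Ways for Styles to Coexist

With two styles there are many more possibilities. For $W\subseteq\Sigma^\omega$, consider the following game on a system. At an unknown, Verifier chooses a sufficient set, and Refuter chooses the next unknown from it. Verifier wins an infinite play if its sequence of styles is in $W$. Let $\mathcal S_W$ select the unknowns from which she wins.

Strategies transfer along simulations, so $\mathcal S_W$ is monotone and invariant. It is a semantics whenever membership in $W$ does not depend on finite prefixes. Taking the styles to be priorities, and $W$ the parity condition, gives the usual nesting of fixpoints. Bounds on the limiting frequency of a style give uncountably many other semantics.

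Finite witnesses can fail. Let $W$ consist of the words with arbitrarily long blocks of $a$'s, and take

$$x=_b\bigvee_{n\geq1}y_n,\qquad y_1=_a x,\qquad y_{n+1}=_a y_n .$$

Then $x$ is true, but it becomes false if only finitely many of its alternatives are kept.

A second source of rules is the language of *schemes*:

$$\theta::=c\mid Y\mid\top\mid\bot\mid\theta\wedge\theta\mid\theta\vee\theta\mid\Box\theta\mid\mu Y.\theta\mid\nu Y.\theta .$$

In a system, $c$ denotes the unknowns of style $c$, and $\Box\theta$ denotes those for which the extension of $\theta$ is sufficient. A closed scheme defines a rule $G\mapsto\theta(G)$. The rule is monotone because schemes contain no negation. It is invariant because inverse images under homomorphisms commute with $\Box$ and with arbitrary unions and intersections, and hence with fixpoints.

A semantics defined by a scheme need not come from any winning condition. Put

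$$\eta=\nu V.\,\bigl(b\wedge\Box V\wedge\Box\,\nu U.(a\wedge\Box U)\bigr),\qquad \theta=\mu Y.(\eta\vee\Box Y).$$

Since $\eta$ implies $\Box\eta$, the scheme $\theta$ always denotes a solution. It is false on every chain $x_0=x_1$, $x_1=x_2,\dots$, whatever the styles, so the only candidate condition is $W=\emptyset$. But in the system $x=_b x\vee y$, $y=_a y$, the scheme makes $x$ true and $\mathcal S_\emptyset$ does not.

**Lemma 4** *A rule defined by a scheme is expressible in $\mu\mathcal{ALCQ}$. The concepts are computable from the scheme and the terminology, and they belong to $\mu\mathcal{ALC}$ if the terminology has no number restrictions.*

**Proof** Translate $\theta$ into a tuple of concepts $\theta_A$, one for each defined concept $A$. A style becomes $\top$ or $\bot$ according to the style of $A$. A variable $Y$ becomes a tuple of variables $Y_A$, and Boolean operations act componentwise. The concept $(\Box\theta)_A$ is $C_A$ with each defined concept $A'$ replaced by $\theta_{A'}$. Fixpoints become simultaneous fixpoints, in which the variables occur positively, and Theorem 1(a) removes these. By induction, $\theta_A$ holds at $d$ iff $\theta$ holds at $(A,d)$. □

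**Lemma 5** *An invariant rule expressible in $\mu\mathcal{ALCQ}$ has finite witnesses, with a bound on $k$ that depends only on the rule.*

**Proof** Let $y$ be true in $G$ and have style $c$. Represent $G$ using $T_\exists$, and let $C$ express $A_c$. Then $y$ satisfies $C$.

Put $C$ in negation normal form, and fix a positional winning strategy in its evaluation game. At the individual $x$, the strategy names one filler for each existential subconcept, and $n$ fillers for each subconcept $(\geq n\,R.D)$. Delete all other $R$-edges leaving $x$. At universal and at-most restrictions this only removes options from Refuter, so $y$ still satisfies $C$.

The new interpretation represents $G$ with $f_x$ replaced by $\bigvee_i\bigwedge B_i$, where the $B_i$ are the remaining fillers. By invariance $y$ is true in that system, and the number of fillers is bounded in terms of $C$. If $y$ is false, argue in the same way with $T_\forall$ and the negation of the concept expressing $A_c$. □

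## 4. Parametric Definitions

Throughout this section, $\mathcal S$ is a monotone and invariant rule with finite witnesses.

A *pattern* is a system with a distinguished unknown, its *root*, whose equations may also mention a parameter $*$. It is the counterpart of a parametric concept. We also admit the *trivial* pattern, which has no unknowns and whose root is $*$. The other patterns are *proper*. We use the following notation.

- $P(z)$ is a fresh copy of $P$ with $z$ in place of $*$. Inside an equation it stands for the root of that copy, which is $z$ if $P$ is trivial.
- $PQ$ is $P$ with the root of a fresh copy of $Q$ in place of $*$.
- $P^\omega$, for proper $P$, is $P$ with its own root in place of $*$.
- A proper pattern $K$ is *closed* if it does not mention $*$. Then $[\![K]\!]\in\{0,1\}$ is the verdict on its root.

Merging copies and discarding unused ones are justified by invariance. Hence the identities

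$$(PQ)^\omega=P(QP)^\omega,\qquad (P^n)^\omega=P^\omega=PP^\omega,\qquad KP=K=K^\omega\quad(K\text{ closed})$$

preserve verdicts, also behind an arbitrary prefix pattern.

For a style $c$ and a finite family $(R_j)_j$ of finite lists of patterns, let $K(c,(R_j)_j)$ be the closed pattern with root

$$z=_c\bigvee_j\ \bigwedge_{P\in R_j}P(z).$$

To *cut* a system at $x$ is to delete $x$ and write $*$ for it in the remaining equations. Let $P_y$ be the resulting pattern with root $y$, and let $P_x$ be trivial. Suppose that $x=_c\bigvee_j\bigwedge B_j$, with finitely many finite sets $B_j$. Merging copies shows that the verdict on any unknown $y$ is

$$[\![\,P_y\;K(c,(\{P_r\mid r\in B_j\})_j)\,]\!]. \tag{1}$$

### 4.1 Finitely Many Types

Finite witnesses are a requirement on one system at a time. The next lemma makes them uniform.

**Lemma 6** *Fix a system with set of unknowns $X$, and unknowns $y,x_1,\dots,x_m$. There is a finite family $\mathcal B\subseteq2^X$ with the following property. If the equations of $x_1,\dots,x_m$ are replaced by arbitrary monotone functions $g_1,\dots,g_m$, the verdict on $y$ depends only on the restrictions of the $g_i$ to $\mathcal B$.*

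**Proof** The monotone functions form a closed subset of the product space $\{0,1\}^{2^X}$. By Tychonoff's theorem, the space of tuples $(g_1,\dots,g_m)$ is compact.

Suppose a tuple makes $y$ true. Apply finite witnesses to $x_1$, then to $x_2$ in the resulting system, and so on. For each $i$ we obtain finitely many sets on which $g_i$ is $1$, such that $y$ is true for the least monotone functions that are $1$ on these sets. By monotonicity, $y$ is true for all tuples that are $1$ on these sets. Dually, a false verdict is forced by finitely many values $0$.

So every tuple has a basic open neighborhood on which the verdict is constant. Finitely many of these neighborhoods cover the space. Let $\mathcal B$ consist of the sets that they mention. □

For proper patterns, write $P\sim P'$ if

$$[\![PK]\!]=[\![P'K]\!]\qquad\text{and}\qquad[\![E(PQ)^\omega]\!]=[\![E(P'Q)^\omega]\!]$$

for all closed $K$ and all proper $E,Q$. The trivial pattern is equivalent only to itself. We call the equivalence classes *types*.

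**Lemma 7** *There are finitely many types.*

**Proof** Otherwise, take a sequence of pairwise inequivalent proper patterns. Let $\mathcal P$ be a countable set containing them and, for each pair, patterns $K$ or $E,Q$ that separate the pair. By duplicating roots, we may assume that no member of $\mathcal P$ mentions its root in an equation.

Fix styles $c_1,c_2,c_3$. Form a system with unknowns $x_1,x_2,x_3$ of these styles, and with three copies of the non-root part of each member of $\mathcal P$. The parameter is $x_2$ in the first copies, $x_3$ in the second, and $x_2$ in the third.

Let $Q_1,Q_2,Q_3\in\mathcal P$ have roots of styles $c_1,c_2,c_3$. Give $x_i$ the root equation of $Q_i$, read in the $i$-th copy. By invariance, the verdict on $x_1$ is then

$$[\![Q_1(Q_2Q_3)^\omega]\!]. \tag{2}$$

By Lemma 6, this value depends only on the restrictions of the three root equations to a fixed finite family.

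There are finitely many triples of styles. So $\mathcal P$ has a finite coloring such that (2) depends only on the colors of $Q_1,Q_2,Q_3$. Since $[\![PK]\!]=[\![P(KK)^\omega]\!]$, both tests in the definition of $\sim$ have the form (2). Two members of the sequence with the same color therefore cannot be separated within $\mathcal P$, a contradiction. □

**Lemma 8**

(a) *For proper $P,Q$, the type of $PQ$ and the value $[\![PQ^\omega]\!]$ depend only on the types of $P$ and $Q$.*

(b) *The value $[\![E\,K(c,(R_j)_j)]\!]$ depends only on $c$, the type of $E$, and the set whose members are the sets of types occurring in the lists $R_j$. Removing patterns from the lists cannot decrease it.*

**Proof** (a) Let $P\sim P'$. Then $PQ\sim P'Q$ directly from the definition. Also $QP\sim QP'$, because

$$QPK=Q(PK)^\omega\qquad\text{and}\qquad E(QPN)^\omega=EQ(PNQ)^\omega .$$

The first test gives $[\![PQ^\omega]\!]=[\![P'Q^\omega]\!]$. Finally, if $Q\sim Q'$, then

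$$[\![P(QQ)^\omega]\!]=[\![P(Q'Q)^\omega]\!]=[\![PQ'(QQ')^\omega]\!]=[\![PQ'(Q'Q')^\omega]\!],$$

that is, $[\![PQ^\omega]\!]=[\![P(Q')^\omega]\!]$.

(b) The first test deals with $E$. Consider one copy $P(z)$ of a proper member of a list. Remove the copy and write $*$ for its root. Let $E'$ and $Q$ be the remainder, rooted at the overall root and at $z$ respectively. The value in question is $[\![E'(PQ)^\omega]\!]$, so $P$ can be exchanged for an equivalent pattern.

Exchange all members, one at a time, for fixed representatives of their types, and merge the copies of each representative. The resulting system depends only on the stated data. The last assertion follows from monotonicity and invariance. □

From now on we identify each type with a fixed representative, and write $\mathcal U$ for the finite set of types.

### 4.2 Reducing Systems to Paths

Let $\mathcal E\subseteq\mathcal U$ and $\mathcal M\subseteq2^{\mathcal U}$. The triple $(c,\mathcal E,\mathcal M)$ is *valid* if

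$$[\![E\,K(c,\mathcal M)]\!]=1\qquad\text{for all }E\in\mathcal E .$$

Here $\mathcal E$ describes the ways in which an unknown is reached, and each $M\in\mathcal M$ describes the ways in which one of its alternatives may return to it.

A *cell* is a valid triple that ceases to be valid whenever one member of $\mathcal M$ is replaced by a strictly larger subset of $\mathcal U$. There are finitely many cells. From any valid triple $(c,\mathcal E,\mathcal R)$, successive enlargements lead to a cell $(c,\mathcal E,\mathcal M)$ in which every $M\in\mathcal M$ contains a member of $\mathcal R$. The process ends because $\sum_M|\mathcal U\setminus M|$ decreases.

Each cell $\tau=(c,\mathcal E,\mathcal M)$ gives rise to *letters* $\gamma$, with associated patterns $D_\gamma$:

- For $M\in\mathcal M$ there is a letter $(\tau,M)$. Its pattern is $K(c,\mathcal M)$ with $*$ added as a conjunct to the disjunct $M$ of the root equation.
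- There is a *stop letter* $(\tau,-)$. Its pattern is $K(c,\mathcal M)$.

We write $\mathcal E_\gamma$ for $\mathcal E$. The pattern $(D_{(\tau,M)}P)^\omega$ is just $K(c,\mathcal M)$ with $P$ added to the list $M$. So Lemma 8(b) and the definition of a cell give:

$$\text{if }[\![E\,(D_{(\tau,M)}P)^\omega]\!]=1\text{ for all }E\in\mathcal E,\text{ then the type of }P\text{ is in }M. \tag{3}$$

This use of maximal contexts, and the substitution in Lemma 10 below, are adapted from Colcombet et al. (2025).

For a nonempty word $u=\gamma_1\cdots\gamma_n$, put $D(u)=D_{\gamma_1}\cdots D_{\gamma_n}$. The *obligations* of $u$ are the patterns

$$D(u)\qquad\text{and}\qquad E\,D(\gamma_i\cdots\gamma_n)\quad\text{for }1\leq i\leq n,\ E\in\mathcal E_{\gamma_i}.$$

A pair $(u,v)$ of nonempty words is *safe* if $[\![P\,D(v)^\omega]\!]=1$ for every obligation $P$ of $u$. An infinite word is *bad* if it has a factorization $uv_1v_2\cdots$ into nonempty words such that all $D(v_i)$ have the same type and $(u,v_1)$ is not safe. Otherwise it is *good*.

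By Lemmas 7 and 8(a), a finite automaton can compute the type of $D(u)$ and the set of types of the obligations of $u$, and these data determine safety. So the bad words form a finite union of sets $UV^\omega$ with $U,V$ regular. Consequently **the set of good words is $\omega$-regular.**

A *diagram* consists of:

- a set of nodes, one of which is initial;
- a cell $\tau_n=(c_n,\mathcal E_n,\mathcal M_n)$ for each node $n$;
- a set of nodes $Y(n,M)$ for each node $n$ and each $M\in\mathcal M_n$.

There is an *ordinary edge* labeled $(\tau_n,M)$ from $n$ to each member of $Y(n,M)$, and a *stop edge* labeled $(\tau_n,-)$ from $n$ to itself. A *trace* is the label of an infinite path from the initial node that, if it ever takes a stop edge, repeats that edge forever. The diagram is *good* if all its traces are good. The *system of the diagram* is

$$n=_{c_n}\bigvee_{M\in\mathcal M_n}\bigwedge Y(n,M).$$

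**Lemma 9** *In the system of a finite good diagram, the initial node is true.*

**Proof** By invariance we may assume that all nodes are reachable. Let $d$ be a partial function that chooses an outgoing edge for some of the nodes. Obtain $G_d$ from the system of the diagram by making two changes for each $n$ in the domain of $d$:

- If $d(n)$ has label $\gamma$ and target $y$, discard the equation of $n$ and make $n$ the root of a copy $D_\gamma(y)$.
- Add a copy $E(n)$ for every $E\in\mathcal E_n$.

The *goals* of $G_d$ are the initial node and the roots of the copies $E(n)$. We show that all goals are true, by downward induction on the size of the domain of $d$. The case of the empty function is the lemma.

Base case. Let $d$ be total. The chosen edges from a node $n$ spell a word $uv^\omega$, with $u,v$ nonempty and $v$ the label of a cycle. By invariance, the verdicts on $n$ and $E(n)$ are $[\![D(u)D(v)^\omega]\!]$ and $[\![E\,D(u)D(v)^\omega]\!]$.

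Let $u_0$ label a path of ordinary edges from the initial node to $n$, empty if $n$ is initial. Then $u_0uv^\omega$ is a trace, so $(u_0u,v)$ is safe. The pattern $E\,D(u)$ is an obligation of $u_0u$, and so is $D(u)$ if $n$ is initial. Hence all goals are true.

Inductive case. Let $n$ lie outside the domain of $d$. Cut $G_d$ at $n$, obtaining patterns $P_y$.

First extend $d$ by the ordinary edge from $n$ to some $y\in Y(n,M)$. By the induction hypothesis the new goals $E(n)$ are true. Their verdicts are $[\![E(D_{(\tau_n,M)}P_y)^\omega]\!]$. By (3), the type of $P_y$ lies in $M$. This holds for all $M\in\mathcal M_n$ and all $y\in Y(n,M)$.

Next extend $d$ by the stop edge of $n$ instead. The induction hypothesis gives $[\![P_g\,K(c_n,\mathcal M_n)]\!]=1$ for every goal $g$ of $G_d$.

By (1), the verdict on $g$ in $G_d$ is obtained from this expression by replacing each $M$ with the list $\{P_y\mid y\in Y(n,M)\}$. The types in that list form a subset of $M$. By Lemma 8(b), $g$ is true. □

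**Lemma 10** *Let $x_0$ be true in a finite system $G$. Then the unknowns of $G$ are the nodes of a good diagram with initial node $x_0$, in which $c_x$ is the style of $x$ and every $Y(x,M)$ is sufficient for $x$ in $G$.*

**Proof** We process the unknowns one at a time. Processing $x$ means choosing $\tau_x$ and the sets $Y(x,M)$, and thereby the edges leaving $x$. At any stage, let $[y]$ be the set of edges leaving $y$ if $y$ has been processed, and $\{y\}$ otherwise. Put $[B]=\bigcup_{y\in B}[y]$.

To each stage we associate a system $H$:

- An unprocessed unknown keeps its equation, with every $y$ replaced by $\bigwedge[y]$.
- Each edge $e$ chosen so far, with label $\gamma$ and target $y$, is the root of a copy of $D_\gamma$ with $\bigwedge[y]$ in place of $*$.
- For each such edge and each $E\in\mathcal E_\gamma$, there is a copy $E(e)$.

The *goals* are the members of $[x_0]$ and the roots of the copies $E(e)$. We maintain that all goals are true. Initially this is the hypothesis.

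*Choosing a cell.* To process $x$, of style $c$, cut $H$ at $x$, obtaining patterns $P_r$. For each set $B$ sufficient for $x$ in $G$, let $R_B=\{P_r\mid r\in[B]\}$. Let $\mathcal E$ consist of the types of the $P_g$ for the goals $g$. By (1) and Lemma 8(b), the sets of types of the lists $R_B$ form a valid triple with $c$ and $\mathcal E$.

Enlarge this triple to a cell $\tau_x=(c,\mathcal E,\mathcal M)$. For each $M\in\mathcal M$, let $Y(x,M)$ be a sufficient set $B$ such that all types in $R_B$ lie in $M$. Write $H'$ and $[\,\cdot\,]'$ for the new stage. Every unknown of $H$ other than $x$ persists in $H'$, with $x$ replaced by $\bigwedge[x]'$ in its equation.

*The goals remain true.* Let $K^+$ be $K(c,\mathcal M)$ with the list $R_{Y(x,M)}$ appended to each $M$, and call its root $z$. No new types are added to any list. By Lemma 8(b),

$$[\![P_gK^+]\!]=1\ \text{ for all old goals }g,\qquad[\![EK^+]\!]=1\ \text{ for all }E\in\mathcal E. \tag{4}$$

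Define a relation $Z$ from each of the systems in (4) to $H'$:

1. $z$ is related to every edge in $[x]'$.
2. An unknown in the copy of an original member of some $M$ is related to its counterparts in the copies of $D_\gamma$, for all new edges.
3. An unknown in the prefix $P_g$, or in an appended $P_r$, is related to the unknown of $H'$ from which it was copied.
4. An unknown in the prefix $E$ is related to its counterparts in $E(e)$, for all new edges $e$.

For pairs of the last three kinds, the two equations correspond under $Z$, with $z$ replaced by a new edge or by the conjunction of all new edges. Since $Z[\{z\}]=[x]'$, the simulation condition holds for these pairs.

Now consider $z$ and a new edge $e$. A sufficient set for $z$ contains, for some $M$, the roots $U(z)$ for $U\in M$ and the roots $P_r(z)$ for $r\in[Y(x,M)]$. Its image contains the corresponding roots $U(e)$ and all of $[Y(x,M)]'$. This includes the case $x\in Y(x,M)$, since $P_x(z)=z$. So the image satisfies the disjunct $M$ in the equation of $e$, including the extra conjunct if there is one.

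Thus $Z$ is a simulation. Every goal of $H'$ is related to the root of a system in (4), and is true by Lemma 2.

*The diagram is good.* Let $H$ be the final system. Suppose that a trace has a bad factorization $uv_1v_2\cdots$, so that $[\![P\,D(v_1)^\omega]\!]=0$ for some obligation $P$ of $u$. As $G$ is finite, there are $1\leq i<j$ such that the path is at the same node after $v_i$ and after $v_j$. Put

$$L=P\;D(v_1\cdots v_i)\;D(v_{i+1}\cdots v_j)^\omega .$$

By Lemma 8(a), $[\![L]\!]=0$.

The system $L$ consists of copies of the patterns $D_\gamma$ along a path ending in a cycle. Either that path starts at $x_0$, or it is preceded by a pattern $E\in\mathcal E_\gamma$, where $\gamma$ labels its first edge $e$. For every edge on the path, relate the unknowns of its copy in $H$ to their counterparts at all its occurrences in $L$. If $E$ is present, also relate the unknowns of $E(e)$ to their counterparts in $E$.

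This is a simulation from $H$ to $L$, because the conjunction $\bigwedge[y]$ that replaces a parameter in $H$ includes the next edge of the path. It relates a goal to the root of $L$. Hence $[\![L]\!]=1$, a contradiction. □

## 5. Expressing Semantics with Fixpoints

### 5.1 The Characterization

We now write a scheme asserting that a good diagram exists. For an infinite system the diagram may be infinite, and a second use of finite witnesses reduces it to a finite one.

**Lemma 11** *Let $\mathcal S$ be a monotone and invariant rule with finite witnesses. There is a closed scheme $\varphi$ such that $\varphi(G)\subseteq\mathcal S(G)$ for every system $G$, with equality if $G$ is finite.*

**Proof** Take a deterministic parity automaton for the good words, with initial state $q_0$, transition function $\delta$, and priorities on states. Call a pair $p=(\tau,q)$ *admissible* if $(\tau,-)^\omega$ is accepted from $q$. It has the priority of $q$, and it is *initial* if $q=q_0$. For $\tau=(c,\mathcal E,\mathcal M)$ and $M\in\mathcal M$, let $N(p,M)$ be the set of admissible pairs whose state is $\delta(q,(\tau,M))$.

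For each admissible $p$, write the equation

$$Y_p\;=\;c\ \wedge\bigwedge_{M\in\mathcal M}\Box\bigvee_{p'\in N(p,M)}Y_{p'} .$$

Bind the variables of even priority by $\nu$ and those of odd priority by $\mu$, with higher priorities outermost. Let $\varphi$ be the disjunction of the initial components. By Theorem 1(a), $\varphi$ is a scheme.

The evaluation game of $\varphi$ proceeds in rounds. A round starts at a position $(p,x)$, where $x$ has the style of the cell of $p$. Refuter chooses $M$. Verifier chooses a sufficient set $B$ for $x$ and, for each $x'\in B$, a position $(p',x')$ with $p'\in N(p,M)$. Refuter then moves to one of these positions.

Let $G$ be finite and $x_0\in\mathcal S(G)$. Verifier follows the diagram of Lemma 10, pairing the cell of the current node with the state of the automaton on the path so far. These pairs are admissible because the traces that end in a stop edge are good. Infinite plays are won because the remaining traces are good. So $x_0\in\varphi(G)$.

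Now let $G$ be arbitrary, and let Verifier win from $(p_0,x_0)$ with $p_0$ initial. We show that $x_0$ is true.

*Building a diagram.* Fix a strategy and signatures as in Theorem 1(b). To a winning position $(p,x)$ of priority $r$, associate the node

$$n(p,x)=\bigl(p,\ s(p,x)|r\bigr),$$

which carries the cell of $p$. Different positions may give the same node. Put $n(p',x')$ into $Y(n(p,x),M)$ whenever the strategy offers $(p',x')$ in answer to $M$ at $(p,x)$. This defines a diagram with initial node $n(p_0,x_0)$. The pairs $(n(p,x),x)$ form a simulation from its system to $G$. It therefore suffices to show that the initial node is true.

Consider an infinite path of ordinary edges, and let $r$ be the highest priority occurring infinitely often on it. From some point on all priorities are at most $r$, so every node records its signature restricted to $r$. From then on these restrictions never increase. If $r$ were odd they would decrease infinitely often. Hence $r$ is even and the restrictions are eventually constant. A node of priority $r$ is determined by this restriction and by one of finitely many pairs $p$. We draw two conclusions:

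- The diagram is good. Its paths of ordinary edges from the initial node carry accepting runs, and admissibility covers the other traces.
- Every infinite path of ordinary edges repeats a node.

*Pruning the diagram.* Suppose that the initial node is false. Then at any node $n$ we can shrink all the sets $Y(n,M)$ to finite sets and keep it false. To see this, take the finitely many clauses of $n$ supplied by finite witnesses. Each of them meets each $Y(n,M)$, and we retain one element from each intersection. The new equation lies below the conjunction of these clauses, so by monotonicity the initial node remains false.

Do this first at the initial node. Continue in breadth-first order, treating each node that is reached through retained edges exactly once. If the process did not stop, its search tree would be infinite and finitely branching. König's lemma would then give an infinite path without repetitions, which is impossible.

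So the process stops after finitely many steps. The treated nodes and retained edges form a finite good diagram. By invariance, its initial node is false in its system. This contradicts Lemma 9. □

**Theorem 12** *Let $\mathcal S$ be a monotone and invariant rule over a finite set of styles. The following are equivalent:*

1. *$\mathcal S$ has finite witnesses.*
2. *$\mathcal S$ is defined, on all systems, by one closed scheme.*
3. *$\mathcal S$ is expressible in $\mu\mathcal{ALCQ}$.*

**Proof** Lemma 4 shows that 2 implies 3, and Lemma 5 that 3 implies 1. Assume 1, and take $\varphi$ from Lemma 11.

The *dual* $G^\partial$ of a system $G$ has the equations $f^\partial_x(B)=1-f_x(X\setminus B)$. Put $\mathcal S^\partial(G)=X\setminus\mathcal S(G^\partial)$. Dualization reverses the order of equations, preserves homomorphisms, and exchanges sufficient sets with clauses. Hence $\mathcal S^\partial$ meets all three requirements, and Lemma 11 gives a scheme $\varphi'$ for it.

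Let $\psi(G)=X\setminus\varphi'(G^\partial)$. This rule is again defined by a scheme. To obtain it, exchange $\wedge$ with $\vee$, $\top$ with $\bot$, and $\mu$ with $\nu$ in $\varphi'$, and replace each style by the disjunction of the others. We now have

$$\varphi(G)\subseteq\mathcal S(G)\subseteq\psi(G)$$

for all $G$, with equalities for finite $G$.

Suppose that an unknown of style $c$ lies in $\psi(G)\setminus\varphi(G)$. Represent $G$ using $T_\exists$, and translate both schemes for this terminology by Lemma 4. Since schemes are invariant, the $\mu\mathcal{ALC}$ concept $\psi_{A_c}\sqcap\neg\varphi_{A_c}$ is satisfiable. By Theorem 1(e) it has a finite model $\mathcal I$. Then $\varphi$ and $\psi$ differ on the finite system $G(T_\exists,\mathcal I)$, which is impossible. Hence $\mathcal S(G)=\varphi(G)$ for all $G$. □

By Lemma 5 it follows that, for a monotone and invariant rule, if finitely many witnesses always suffice then a fixed number does.

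### 5.2 Consequences for Reasoning and for Games

A *knowledge base under $\mathcal S$* consists of a terminology and a $\mu\mathcal{ALCQ}$ TBox. Its models are the interpretations that satisfy the TBox and give the defined concepts the extensions selected by $\mathcal S$. Definitions under the descriptive semantics are placed in the TBox.

**Theorem 13** *For every fixed monotone and invariant semantics $\mathcal S$ with finite witnesses, logical implication from knowledge bases under $\mathcal S$ is decidable.*

**Proof** Let $\varphi$ be a scheme defining $\mathcal S$. Replace the definition of each $A$ by the assertion $A\equiv\varphi_A$, computed as in Lemma 4. The result is a $\mu\mathcal{ALCQ}$ TBox with the same models. □

Since Theorem 12 does not require the rule to return solutions, it applies to $\mathcal S_W$ for every $W$. By an *arena* we mean a game graph of any cardinality whose edges carry a letter of $\Sigma$ or are silent, and whose infinite paths all carry infinitely many letters. Dead ends are allowed. Verifier wins an infinite play if its label is in $W$.

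**Theorem 14** *A language $W\subseteq\Sigma^\omega$ over a finite alphabet is $\omega$-regular iff the following holds. For every arena, every initial vertex and every vertex $x$, one of the players has a winning strategy that prescribes only finitely many different moves at $x$.*

**Proof** Only if part. Take the product of the arena with a deterministic parity automaton for $W$, and apply Theorem 1(b).

If part. We show that $\mathcal S_W$ has finite witnesses. A system gives rise to two arenas. In the first, Verifier chooses a sufficient set and Refuter an element of it. In the second, Refuter chooses a clause and Verifier an element of it. In both, the first move of a round carries the current style and the second is silent.

Verifier wins from the same unknowns in the two arenas. A strategy for the first transfers to the second because every sufficient set meets every clause. Conversely, her answers to all the clauses form a set that meets every clause, and such a set is sufficient.

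If $y$ is true, the hypothesis for the first arena gives the required sufficient sets for $x$. If $y$ is false, the hypothesis for the second arena gives a winning strategy for Refuter, and with it the required clauses. By Theorem 12, a scheme defines $\mathcal S_W$. On the chains $x_0=x_1$, $x_1=x_2,\dots$ this scheme is a fixpoint formula defining $W$. So $W$ is $\omega$-regular by Theorem 1(d). □

## 6. Discussion and Conclusion

De Giacomo and Lenzerini (1997) showed that nested fixpoints suffice for the known semantics of recursive definitions. Theorem 12 shows that they suffice for every monotone and invariant semantics with finite witnesses, and that no other monotone and invariant semantics is within their reach. Our monotonicity is modeled on their Theorem 2. Invariance strengthens their lemma on generated sub-interpretations, and patterns correspond to the parametric concepts suggested in their conclusion.

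Axioms for a single fixpoint operator have a long history. Theorem 3 is an analogue of the characterization of least fixpoints by uniformity (see Simpson & Plotkin, 2000). Assigning meaning through conditions on infinite chains of references, as $\mathcal S_W$ does, is the approach of justification theory (Denecker, Brewka, & Strass, 2015). Systems are monotone neighborhood structures with their usual morphisms, and schemes form a positive fragment of the monotone mu-calculus.

The expressive completeness theorems for mu-calculi (Janin & Walukiewicz, 1996; Enqvist, Seifan, & Venema, 2015) start from a property that is already definable in monadic second-order logic. The Lindström theorems for modal and graded modal logic (van Benthem, ten Cate, & Väänänen, 2009) and the maximality theorem for $\omega$-regular languages (Bojańczyk, Kelmendi, Stefański, & Zetzsche, 2020) start from a whole logic with closure properties. Theorem 12 concerns a single rule, with no assumption of definability.

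For games, Colcombet and Niwiński (2006) showed that prefix-independent conditions that are positional for both players on all edge-labeled arenas are parity conditions. Bouyer, Randour, and Vandenhove (2023) characterized $\omega$-regularity by the sufficiency of a finite memory that reads only letters. Theorem 14 assumes nothing about memory, although its hypothesis ranges over more arenas, since it allows silent moves and dead ends. Theorem 12 also covers semantics that come from no winning condition, such as the one in Section 3.2.

Technically, the closest work is that of Colcombet et al. (2025). They derive regularity, on regular trees, from recognizability by suitable finite algebras with a nondeterministic sum. We owe to them the idea of replacing a node by unary pieces built from an extremal context, with auxiliary roots. The relation $\sim$ follows Arnold (1985), and the definition of bad words follows Büchi's complementation argument. In the algebraic approach finiteness is a hypothesis, and for arbitrary infinite trees finiteness of an algebra does not by itself imply regularity (Bojańczyk & Klin, 2019). The new steps here are the derivation of finiteness from finite witnesses (Lemmas 6 and 7) and the passage to arbitrary systems (Lemma 11 and Theorem 12).

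We close with two open problems. The first concerns cardinality. Infinite systems are indispensable, since on finite ones every rule has finite witnesses. Our use of compactness also involves equations that, when represented through $T_\exists$, may need uncountably many role fillers. We do not know whether it suffices to impose the requirements on countable interpretations.

The second concerns monotonicity. The conclusion of Lemma 6 makes sense for any rule. We do not know whether, together with invariance alone, it forces definability by a scheme with negation.
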